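# RECYCLE STREAMS IN DISTRIBUTION NETWORKS: AN EXPONENTIAL HIERARCHY

Claude

*Autonomous unpublished manuscript*

The distribution networks of Fang and Qi route material through free junctions and fixed-ratio splitters, with no directed cycle through a splitter. We ask what this restriction costs. Call two uncapacitated networks equivalent if one unit of supply can be turned into exactly the same product mixes in both. For every $r\ge0$ and $n\ge1$, we construct a network with $O((r+1)n)$ arcs, $r+1$ of them recycle arcs, such that every equivalent network with at most $r$ recycle arcs has at least $2^{n/(20(r+1)^2)-r-6}$ arcs. For fixed $r$, this is optimal up to the constant in the exponent. The case $r=0$ also gives a projective image of the $n$-cube whose support function needs $2^{\Omega(n)}$ units to be represented exactly by an input-convex maxout network.

*Keywords:* Manufacturing network flow; Distribution network; Recycle stream; Markov decision process; Lower bound

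## 1 INTRODUCTION

Networks with fixed-ratio splitting are a standard model of refining and distribution [4,8,10]. In the distribution networks of Fang and Qi [4], an O-node divides its inflow freely and a D-node divides it in prescribed proportions. When they introduce these networks, Fang and Qi assume that no directed cycle passes through a D-node. Real plants, however, often return part of a separator's output to its feed. In this paper, we ask whether such recycle streams can be designed away without changing what the network can deliver.

If size does not matter, they can: one D-node may be installed for each extreme product mix. If the O-nodes offer no choices, a single D-node suffices, and Gaussian elimination finds its ratios. We show that, for uncapacitated networks and exact equivalence, the presence of choices changes the answer completely. For every fixed $r$, passing from $r+1$ recycle arcs to $r$ can require exponentially many arcs. This holds even if the replacement has arbitrary topology and arbitrary real ratios.

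An uncapacitated distribution network is a Markov decision process, and its product mixes are the achievable vectors of absorption probabilities studied in [3]. Our result is therefore also a hierarchy theorem for such processes, graded by the size of a feedback vertex set. Elimination rules for these processes are given in [15], but we know of no earlier lower bound of this kind. For monotone Boolean circuits, Rivest [13] showed that feedback can save a constant factor.

The closest lower bounds concern acyclic circuits built from maxima, sums and positive scalings. They extend the work of Jerrum and Snir [9] on circuits without scalings. Hertrich and Loho [6] bounded the size of such circuits from below by extension complexity. That method cannot apply here, since a small network with recycle is itself a small linear program. Hertrich and Stargalla [7] proved $2^{\Omega(n)}$ bounds for the Birkhoff and directed spanning tree polytopes, which have polynomial extension complexity and dimension of order $n^2$. We go beyond these results in two ways. Our main bound holds for networks that contain cycles. In the acyclic case, our bound is exponential in the number of facets itself.

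Section 2 gives the definitions and an exchange property. Section 3 introduces the hard networks and proves an upper bound. Section 4 treats a single recycle arc and its consequence for neural networks. Two counting lemmas are proved in Section 5 and used in Section 6 to establish the hierarchy. Section 7 discusses the scope of the results.

## 2 DISTRIBUTION NETWORKS WITH RECYCLE

A *distribution network* $G$ is a finite directed graph, possibly with parallel arcs, that has four kinds of nodes.

1. The *source* $s$ has no entering arcs. Its outflow is the *supply*.
2. An *O-node* has equal inflow and outflow.
3. A *D-node* $i$ has one entering arc. It sends the fraction $k_{ij}>0$ of its inflow along the leaving arc $(i,j)$, where $\sum_j k_{ij}=1$.
4. A *T-node* has no leaving arcs. The inflows of the T-nodes form the *output vector*.

Flows are nonnegative and arcs have no capacities, as in [4, Section 6]. Let $P(G)$ be the set of output vectors of flows with supply one. It is a polytope contained in the standard simplex. Two networks with the same T-nodes are *equivalent* if they have the same polytope. This is the same as requiring that they need the same minimum supply to meet each nonnegative demand vector.

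The *recycle number* of $G$ is the least number of nodes meeting every directed cycle that passes through a D-node. The assumption of [4] is that this number is zero. If deleting $r$ arcs, called *recycle arcs*, makes $G$ acyclic, then its recycle number is at most $r$.

A *routing* chooses one leaving arc at $s$ and at each O-node that it reaches, and uses all leaving arcs at each D-node that it reaches. The nodes reached from $s$ are *active*. We require that a T-node can be reached from every active node along used arcs. A routing is thus an absorbing Markov chain.

A function on the active nodes is *harmonic* if its value at $s$ or an O-node equals its value at the chosen successor, and its value at a D-node is the weighted average over the successors. A harmonic function that vanishes on the T-nodes is zero.

Let $y(g)$ be the output vector obtained by injecting one unit at an active node $g$ and following the routing. Then $y$ is harmonic, $y(g)$ is a unit vector at each T-node $g$, and $y(s)\in P(G)$. The following fact is standard for Markov decision processes.

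**LEMMA 2.1** *Every vertex of $P(G)$ equals $y(s)$ for some routing.*

*Proof* Take as variables the flows on arcs leaving $s$ and the O-nodes, and the throughputs of the D-nodes. There is one balance equation for each node other than a T-node. The unit flows whose output is a given vertex form a face of the feasible polyhedron, so one of them is a basic feasible solution.

Let $U$ be the set of nodes with positive outflow in this solution. The columns of the positive variables are independent and are supported on the rows of $U$. Each node of $U$ has at least one positive variable of its own, and hence has exactly one. Moreover, $I-\Pi$ is nonsingular, where $\Pi$ is the resulting substochastic transition matrix on $U$. Thus $\Pi$ has spectral radius less than one, and a T-node can be reached from every node of $U$. The vector of outflows is $\sum_{j\ge0}e_s^T\Pi^j$, so every node of $U$ is reached from $s$. ■

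**LEMMA 2.2 (Exchange)** *Let $g$ be active in two routings, with output functions $y$ and $y'$. Then*
$$y(s)+\varepsilon\,\bigl(y'(g)-y(g)\bigr)\in P(G)$$
*for all sufficiently small $\varepsilon>0$.*

*Proof* Let $x$ be the unit flow of the first routing. It is positive on every arc that this routing uses. Let $x^g$ and $\bar x^g$ be the flows created by injecting one unit at $g$ under the first and second routings, respectively. The two injections cancel in $x+\varepsilon(\bar x^g-x^g)$, so this vector satisfies all balance and ratio equations with supply one. It is nonnegative for small $\varepsilon$, because $x^g$ is supported on arcs where $x$ is positive. ■

**LEMMA 2.3 (Normal Form)** *Let $H$ have $N$ arcs and recycle number at most $r$.*

(i) *There is an equivalent network with at most $N$ arcs in which a set $Z$ of at most $r$ nodes meets all directed cycles.*

(ii) *With at most $3N$ arcs, we may also require that every D-node has at most two leaving arcs, and that every $z\in Z$ is an O-node with a single leaving arc $(z,z^+)$.*

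*Proof* (i) Let $Z$ attain the recycle number. A strong component of $H-Z$ that contains a cycle consists of O-nodes. Any imbalances summing to zero can be routed inside it. We may therefore contract it to one O-node and delete its internal arcs.

(ii) Replace each D-node having more than two leaving arcs by a chain of binary D-nodes. If the node was in $Z$, put the first node of the chain in $Z$. This adds at most $N$ arcs. Next, for each $z\in Z$, insert an O-node that receives all arcs entering $z$ and has one arc to $z$. Let it replace $z$ in $Z$. This adds $|Z|\le N$ arcs. ■

## 3 A FAMILY OF RECYCLE NETWORKS

Let $w_0,w_1,\dots,w_n$ be positive numbers with sum one. A *block* is built as follows.

- An O-node, the *mixer*, receives the feed and passes everything to a D-node, the *splitter*.
- The splitter sends the fraction $w_0$ to T-node $0$, and the fraction $w_i$ to an O-node called *selector* $i$, for $1\le i\le n$.
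- Selector $i$ has one arc to T-node $i$ and one arc to a common O-node, the *collector*.
- A recycle arc leads from the collector to the mixer.

In other words, each of the $n$ fractions may be sold or returned to the feed.

The network $G_K(w)$ has $K$ disjoint blocks. A D-node divides the supply among them in fixed positive shares $\rho_1,\dots,\rho_K$, whose values will not affect the bounds. The network has $K$ recycle arcs.

Let $p_{b,i}$ be the output at T-node $i$ of block $b$, and introduce the linear coordinates
$$t^b(p)=\frac{p_{b,0}}{\rho_bw_0},\qquad u_i^b(p)=\frac{p_{b,i}}{\rho_bw_i}.$$
The splitter of block $b$ has throughput $\rho_bt^b$. Hence $P(G_K(w))$ is given by
$$0\le u_i^b\le t^b,\qquad w_0t^b+\sum_{i=1}^n w_iu_i^b=1\qquad\text{for all } b,\ i. \tag{3.1}$$
For each $b$, this is a section of the cone over the $n$-cube, and so a projective image of the cube. It is also the polytope of purchase probabilities in the multinomial logit model [5].

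Put $W(\xi)=w_0+\sum_i w_i\xi_i$. The vertices of (3.1) are the points $p(\sigma)$, indexed by $\sigma=(\sigma^1,\dots,\sigma^K)$ with $\sigma^b\in\{0,1\}^n$, for which
$$t^b=\frac1{W(\sigma^b)},\qquad u_i^b=\frac{\sigma_i^b}{W(\sigma^b)}. \tag{3.2}$$
As an illustration, take $K=1$ and $(w_0,w_1,w_2)=(\frac14,\frac12,\frac14)$. The extreme product mixes are $(1,0,0)$, $(\frac13,\frac23,0)$, $(\frac12,0,\frac12)$ and $(\frac14,\frac12,\frac14)$.

Let $\Sigma(w)$ be the set of subset sums of $w_1,\dots,w_n$. The *additive dimension* $d=d(w)$ is the largest size of a set $I\subseteq\{1,\dots,n\}$ such that the $2^{|I|}$ subset sums of $(w_i)_{i\in I}$ are distinct. We fix such a largest set $I$.

**THEOREM 3.1 (Upper Bound)** *The network $G_K(w)$ is equivalent to an acyclic network with at most $4K(n+1)|\Sigma(w)|$ arcs. Moreover, $|\Sigma(w)|\le\min\{2^n,(2n+1)^d\}$.*

*Proof* We replace each block by the usual dynamic program for subset sums. Create an O-node $[i,v]$ whenever $v>0$ is a subset sum of $w_i,\dots,w_n$. The entry of the block is an O-node with an arc to one D-node for each $v\in\Sigma(w)$. That D-node sends the fraction $w_0/(w_0+v)$ to T-node $0$, and the rest, if any, to $[1,v]$.

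The node $[i,v]$ has an arc to $[i+1,v]$ if the latter exists. If $v=w_i$ or $[i+1,v-w_i]$ exists, it also has an arc to a D-node that sends the fraction $w_i/v$ to T-node $i$, and the rest, if any, to $[i+1,v-w_i]$.

Routings of the new block correspond to vectors $\xi\in\{0,1\}^n$, and their outputs are those in (3.2). Lemma 2.1 gives equivalence. Each block has at most $(4n+3)|\Sigma(w)|$ arcs, and feeding the blocks takes $K+1$ more.

By the maximality of $I$, each $w_j$ with $j\ge1$ is a combination of $(w_i)_{i\in I}$ with coefficients in $\{-1,0,1\}$. Every subset sum is therefore such a combination with integer coefficients in $[-n,n]$. ■

We now prepare the lower bounds. Let $\Omega$ be the set of vectors in $\{0,1\}^n$ supported on $I$, which we identify with $\{0,1\}^d$. The function $W$ is injective on $\Omega$. Let
$$V=\{\ell/W:\ \ell \text{ is an affine function on }\Omega\}.$$
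This vector space contains the constant functions.

Let $H$ be any network equivalent to $G_K(w)$. For each $\sigma\in\Omega^K$, use Lemma 2.1 to fix a routing of $H$ whose output function satisfies $y_\sigma(s)=p(\sigma)$. The next result shows that every node of $H$ inherits the form of (3.2).

**LEMMA 3.2 (Local Form)** *For every node $g$ of $H$ and every block $b$, there is a function $T_g^b\in V$ such that*
$$t^b\bigl(y_\sigma(g)\bigr)=T_g^b(\sigma^b)\quad\text{whenever $g$ is active under $\sigma$.}$$

*Proof* If $g$ is never active, take $T_g^b=0$. Otherwise, omit the superscript $b$ and consider only those $\sigma$ under which $g$ is active. Let $\alpha_i$ and $\alpha_i'$ be the minimum values of $u_i$ and $t-u_i$ over the vectors $y_\sigma(g)$.

If $\sigma_i=0$, then $u_i$ vanishes at $p(\sigma)$ and is nonnegative on $P(H)$. Lemma 2.2 then gives $u_i(y_\sigma(g))=\alpha_i$. Similarly, if $\sigma_i=1$, then $(t-u_i)(y_\sigma(g))=\alpha_i'$. The function $w_0t+\sum_iw_iu_i$ is constant on $P(H)$, so by Lemma 2.2 it has the same value $\gamma$ at all the vectors $y_\sigma(g)$. Substituting $u_i=(1-\sigma_i)\alpha_i+\sigma_i(t-\alpha_i')$, we obtain
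$$W(\sigma)\,t\bigl(y_\sigma(g)\bigr)=\gamma-\sum_iw_i\bigl[(1-\sigma_i)\alpha_i-\sigma_i\alpha_i'\bigr].$$
The right-hand side is affine in $\sigma$. ■

## 4 REMOVING A SINGLE RECYCLE ARC

For one block, the argument is short and gives a better constant than the general case. Its last step is the entropy bound for uniquely decodable code pairs, which has been applied to subset sums in [1].

**THEOREM 4.1 (One Recycle Arc)** *Every network with recycle number zero that is equivalent to $G_1(w)$ has at least $2^{d/4-1}$ arcs.*

*Proof* By Lemma 2.3(i), we may take the network $H$ to be acyclic. Let it have $N$ arcs.

Start with $S=\Omega$. As long as some arc is used by at least one, but fewer than $2^d/(2N)$, of the routings indexed by $S$, delete those indices from $S$. Each arc causes at most one deletion. At the end, $|S|>2^{d-1}$, and so $|S|\ge2$.

Call a node $g$ *steady* if $t(y_\sigma(g))$ takes at most one value over the $\sigma\in S$ under which $g$ is active. The T-nodes are steady. The source is not, since $t(y_\sigma(s))=1/W(\sigma)$. By acyclicity, there is an unsteady node $g$ all of whose successors are steady. It cannot be a D-node. Hence two of its leaving arcs lead to different values $\tau\ne\tau'$.

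Let $A,A'\subseteq S$ index the routings that use these two arcs. Each set has at least $2^d/(2N)$ elements. Writing $T_g=\ell/W$, we have
$$\ell=\tau W\ \text{ on }A,\qquad \ell=\tau'W\ \text{ on }A'.$$
Suppose that $\xi+\xi'=\zeta+\zeta'$ with $\xi,\zeta\in A$ and $\xi',\zeta'\in A'$. Put $\delta=\xi-\zeta=\zeta'-\xi'$. The linear part of $\ell$ maps $\delta$ both to $\tau\sum_i w_i\delta_i$ and to $\tau'\sum_i w_i\delta_i$. Thus $W(\xi)=W(\zeta)$, and so $\xi=\zeta$. It follows that the sums $\xi+\xi'$ are all distinct.

Choose $\xi\in A$ and $\xi'\in A'$ independently and uniformly. The integer sum of two independent bits has entropy at most $3/2$ bits [2, Section 15.3]. Therefore $|A||A'|\le2^{3d/2}$, which gives $N\ge2^{d/4-1}$. ■

An *input-convex maxout network*, in the bias-free rank-two form of [6], is an acyclic circuit in which each unit takes the maximum of two *branches*. A branch is a linear function of the input plus a nonnegative combination of earlier units.

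**COROLLARY 4.2** *Every such network that computes the support function of $P(G_1(w))$ exactly has at least $2^{d/4-2}$ units.*

*Proof* Unit $g$ computes the support function of a polytope
$$P_g=\operatorname{conv}\bigcup_{j=1,2}\Bigl(q_g^j+\sum_h\lambda_{gh}^jP_h\Bigr),\qquad\lambda_{gh}^j\ge0,$$
where $h$ ranges over earlier units. For each $\sigma\in\Omega$, take an objective maximized only at $p(\sigma)$, and choose a maximizing branch $j$ at every unit. These choices form a trace in the sense of [7]. Put $y_\sigma(g)=q_g^j+\sum_h\lambda_{gh}^jy_\sigma(h)$. This point maximizes the objective over $P_g$, so it equals $p(\sigma)$ at the output unit.

Call the output unit active and, recursively, every unit with a positive coefficient in the chosen branch of an active unit. Induction from the output shows that, for each active $g$, there is an $\varepsilon>0$ with
$$p(\sigma)+\varepsilon\bigl(P_g-y_\sigma(g)\bigr)\subseteq P(G_1(w)).$$
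This replaces Lemma 2.2, so Lemma 3.2 holds for the units.

Now repeat the proof of Theorem 4.1 with branches in place of arcs. At the first unsteady unit, each branch gives a single value, and the two values differ. Hence there are at least $2^{d/4-1}$ branches. ■

When $d=n$, a polytope with $2n$ facets thus needs $2^{n/4-2}$ units, although the cube itself needs only $O(n)$. This gap between extension complexity and network size is optimal up to the constant in the exponent. Indeed, a polytope of extension complexity $m$ has at most $2^m$ vertices, and one unit per vertex suffices.

## 5 TWO COUNTING LEMMAS

When cycles are present, two large sets no longer suffice, and we need a version of the last argument for several sets. Its proof combines the standard Fourier bound for concentration probabilities with a Riesz product; see [14] for both tools. The statement is in the spirit of the positive correlation of sublattices proved in [12].

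**LEMMA 5.1** *Let $v\in\mathbb R^d$ have distinct subset sums, and let $v=v_1+\dots+v_q$. Suppose that $v_j\cdot\xi$ is constant on a nonempty set $A_j\subseteq\{0,1\}^d$ for each $j$. Then*
$$\prod_{j=1}^q\frac{|A_j|}{2^d}\le\kappa^d,\qquad\text{where }\ \kappa=\frac{1+e^{-1/2}}2<2^{-0.3}.$$

*Proof* Choose a $\mathbb Q$-linear map $\mathbb R\to\mathbb Q$ that vanishes at none of the finitely many numbers $v\cdot\delta$ with $0\ne\delta\in\{-1,0,1\}^d$. Apply it to all coordinates and clear denominators. The hypotheses are preserved, so we may assume that every $v_j$ is an integer vector.

Put $\psi(\theta)=\frac12\sum_i\sin^2(\pi\theta_i)$, and let $\tau_1,\dots,\tau_q$ be independent and uniform on $\mathbb R/\mathbb Z$. Fourier inversion and the inequality $|\cos x|\le e^{-(\sin^2x)/2}$ give
$$\frac{|A_j|}{2^d}\le\mathbb E\prod_i|\cos(\pi\tau_jv_{ji})|\le\mathbb E\,e^{-\psi(\tau_jv_j)}.$$
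Since $\sin^2(x+y)+\sin^2(x-y)\le2\sin^2x+2\sin^2y$, the average of $\psi(\sum_j\pm\theta_j)$ over all signs is at most $\sum_j\psi(\theta_j)$. By Jensen's inequality, and because $-\tau_j$ has the same distribution as $\tau_j$,
$$\prod_j\frac{|A_j|}{2^d}\le\mathbb E\,e^{-\sum_j\psi(\tau_jv_j)}\le\mathbb E\,e^{-\psi(\sum_j\tau_jv_j)}.$$

Adding the same independent uniform $\tau$ to every $\tau_j$ preserves their joint distribution and adds $\tau v$ to the argument of $\psi$. It therefore suffices to show that $\int_0^1e^{-\psi(\theta+\tau v)}d\tau\le\kappa^d$ for every $\theta$.

By convexity, $e^{-a/2}\le1-(1-e^{-1/2})a$ for $0\le a\le1$. Consequently,
$$e^{-\psi(\theta+\tau v)}\le\prod_{i=1}^d\Bigl(\kappa+(1-\kappa)\cos2\pi\bigl(\theta_i+\tau (v)_i\bigr)\Bigr),$$
where $(v)_i$ is the $i$th coordinate of $v$. The frequencies of this trigonometric polynomial in $\tau$ are the integers $v\cdot\delta$ with $\delta\in\{-1,0,1\}^d$. Only $\delta=0$ gives frequency zero, so the integral of the product is $\kappa^d$. ■

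The second lemma concerns $m$ independently chosen linear equations in $m-1$ unknowns. If they are often consistent, and no single solution is frequent, then some of their left-hand sides often lie in a fixed small subspace.

**LEMMA 5.2** *Let $S=\prod_{b\in J}S_b$ be a product of $m\ge1$ nonempty finite sets, with uniform probability measure $\mu$. Let $f_b:S_b\to\mathbb R^{m-1}$ and $h_b:S_b\to\mathbb R$. Suppose that $C\subseteq S$ and $\lambda:C\to\mathbb R^{m-1}$ satisfy*
$$\lambda(\sigma)\cdot f_b(\sigma^b)=h_b(\sigma^b)\qquad\text{for all }\sigma\in C,\ b\in J.$$
*Suppose also, for some $\beta>0$, that $\mu(C)>2\beta$ and every level set of $\lambda$ has measure at most $\beta^m$.*

*Then there are a nonempty proper subset $J'\subset J$, a subspace $L$ of dimension $|J'|-1$, and sets $S_b'\subseteq S_b$ for $b\in J'$, such that*
$$f_b(S_b')\subseteq L,\qquad |S_b'|\ge\frac{\beta}{m2^m}\,|S_b|.$$

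*Proof* If $m=1$, then $\lambda$ has only one value and the hypotheses cannot hold. So let $m\ge2$.

Let $C'$ consist of the $\sigma\in C$ for which every $m-1$ of the vectors $f_b(\sigma^b)$ are independent, and let $C_1,C_2,\dots$ be the level sets of $\lambda$ in $C'$. On $C'$, any $m-1$ of the equations determine $\lambda$. Hence the projections of the sets $C_j$ that forget coordinate $b$ are pairwise disjoint.

Write $\mu_b(C_j)$ for the relative size of this projection. The Loomis–Whitney inequality [11] states that $\mu(C_j)^{m-1}\le\prod_b\mu_b(C_j)$. Together with the arithmetic-geometric mean inequality, it gives
$$\mu(C')=\sum_j\mu(C_j)\le\beta\sum_j\mu(C_j)^{1-1/m}\le\frac\beta m\sum_b\sum_j\mu_b(C_j)\le\beta.$$

Thus, with probability greater than $\beta$, some proper subfamily of the vectors is dependent. There is then a fixed nonempty proper subset $J'$ such that the event
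$$E=\bigl\{\sigma\in S:\ (f_b(\sigma^b))_{b\in J'}\text{ is minimally dependent}\bigr\}$$
has measure greater than $\beta2^{-m}$.

The *$b$-fibre* at $\sigma\in E$ is the set of elements of $S_b$ that can replace $\sigma^b$ without leaving $E$. For each $b\in J'$, the points of $E$ whose $b$-fibre has relative size less than $\beta2^{-m}/m$ have total measure at most $\beta2^{-m}/m$. So there is a point $\sigma\in E$ at which all these fibres have at least that size. Call them $S_b'$.

Let $L$ be the span of $(f_b(\sigma^b))_{b\in J'}$, which has dimension $|J'|-1$. For $\xi\in S_b'$, minimal dependence places $f_b(\xi)$ in the span of the vectors $f_c(\sigma^c)$ with $c\in J'\setminus\{b\}$. Hence $f_b(\xi)\in L$. ■

## 6 THE RECYCLE HIERARCHY

We now show that $K-1$ feedback nodes cannot do the work of $K$ recycle loops. The proof describes the values at the feedback nodes by fewer parameters than there are blocks. It then shows that, in a small network, any such description can be replaced by one involving fewer blocks.

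**THEOREM 6.1 (Lower Bound with Cycles)** *Every network that is equivalent to $G_K(w)$ and has recycle number less than $K$ has at least*
$$2^{\,d/(20K^2)-K-5}$$
*arcs.*

*Proof* Let the network have $N$ arcs, and put
$$\beta=\frac1{32N},\qquad Q=\frac{2^K}{\beta}=2^{K+5}N.$$
Assume, for a contradiction, that
$$Q^{20K^2}<2^d. \tag{6.1}$$
Let $H$ and $Z$ be given by Lemma 2.3(ii), so that $|Z|\le K-1$. At most $3N+1\le4N$ nodes of $H$ are ever active. Fix the routings and the functions $T_g^b$ of Lemma 3.2.

**Step 1: Frames.** A *frame of order* $m\ge1$ consists of

- a set $J$ of $m$ blocks;
- for each $b\in J$, a set $S_b\subseteq\Omega$ with $|S_b|\ge Q^{-2(K-m)}2^d$;
- for each $b\in J$, a map $F^b:\Omega\to\mathbb R^{m-1}$ whose coordinates belong to $V$;
- for each $z\in Z$, vectors $a_z\in\mathbb R^J$ and $\lambda_z\in\mathbb R^{m-1}$,

such that
$$T_z^b(\xi)=a_z^b+\lambda_z\cdot F^b(\xi)\qquad\text{for all }z\in Z,\ b\in J,\ \xi\in S_b. \tag{6.2}$$
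Note that $\lambda_z$ does not depend on $b$.

A frame of order $K$ exists. Take $S_b=\Omega$ and $F^b=(T_z^b)_{z\in Z}$, padded with zeros, and let $a_z=0$ and the $\lambda_z$ be unit vectors. Now choose a frame of least order $m$. Let $\mu$ be the uniform probability measure on $S=\prod_{b\in J}S_b$. We regard $S$ as a subset of $\Omega^K$ by setting $\sigma^b=0$ for $b\notin J$.

**Step 2: Labels.** Order the nodes so that every node outside $Z$ comes after its successors. This is possible because $Z$ meets all cycles. For $\sigma\in S$, assign to each active node $g$ a *label* $(a,\lambda)\in\mathbb R^J\times\mathbb R^{m-1}$ as follows.

- A T-node $g$ has the label $((t^b(e_g))_{b\in J},0)$, where $e_g$ is its unit output vector.
- A node $z\in Z$ has the label $(a_z,\lambda_z)$.
- The source, or an O-node outside $Z$, has the label of its chosen successor.
- A D-node has the weighted average of the labels of its successors.

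By (6.2) and induction along the order, the label of $g$ satisfies
$$T_g^b(\sigma^b)=t^b\bigl(y_\sigma(g)\bigr)=a^b+\lambda\cdot F^b(\sigma^b)\qquad\text{for all }b\in J. \tag{6.3}$$

The *signature* of $\sigma$ records the label of $s$ and, for each $z\in Z$, either the fact that $z$ is not active or the label of $z^+$. We claim that the signature determines $\sigma\in S$.

Suppose that $\sigma$ and $\bar\sigma$ have the same signature. Fix $b\in J$ and put $\Delta=F^b(\sigma^b)-F^b(\bar\sigma^b)$. For each node $g$ active under $\sigma$, let $h(g)=\lambda\cdot\Delta$, where $(a,\lambda)$ is its label under $\sigma$. If $g$ is active with the same label under both routings, then (6.3) gives
$$h(g)=t^b\bigl(y_\sigma(g)\bigr)-t^b\bigl(y_{\bar\sigma}(g)\bigr). \tag{6.4}$$
This applies to $s$, and to $z$ and $z^+$ for each active $z\in Z$. Since $y(z)=y(z^+)$ in both routings, we have $h(z)=h(z^+)$.

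Outside $Z$, the function $h$ satisfies the harmonic equations by construction, and it vanishes on the T-nodes. Hence $h=0$. At $s$, equation (6.4) now reads $1/W(\sigma^b)=1/W(\bar\sigma^b)$. Thus $\sigma^b=\bar\sigma^b$, which proves the claim.

**Step 3: A node with many labels.** Call a label *heavy at* $g$ if $g$ is active with this label on a set of measure at least $Q^{-K}$, and *light* otherwise. Each node has at most $Q^K$ heavy labels.

Suppose that, for at least half of the $\sigma\in S$, all active nodes have heavy labels. Counting signatures gives
$$Q^{-2(K-1)}2^d\le|S|\le2(Q^K+1)^K\le Q^{K^2+1}.$$
Then $2^d\le Q^{2K^2}$, contrary to (6.1).

So more than half of the $\sigma\in S$ have an active node with a light label. For each such $\sigma$, select the first such node in the order. Some node $g$ is selected on a set $C_0$ of measure greater than $1/(8N)=4\beta$.

On $C_0$, the node $g$ has at most $Q^{2K}$ labels. Indeed, a T-node or a node of $Z$ has only one label. In the other cases, the successors used by $g$ have heavy labels. This leaves at most $4NQ^K\le Q^{2K}$ possibilities for the source or an O-node, and at most $Q^{2K}$ for a D-node.

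Remove from $C_0$ the points whose label at $g$ occurs in $C_0$ with measure less than $Q^{-2K-1}$. The measure removed is at most $1/Q\le\beta$. The remaining set $C$ has $\mu(C)>2\beta$. Every label of $g$ that occurs on $C$ does so with measure between $Q^{-2K-1}$ and $Q^{-K}$.

**Step 4: The second part of the label determines the first.** Fix $b\in J$. We claim that there are $\gamma^b\in\mathbb R$ and $\eta^b\in\mathbb R^{m-1}$ such that all labels of $g$ on $C$ satisfy
$$a^b=\gamma^b+\lambda\cdot\eta^b. \tag{6.5}$$

Otherwise, the affine hull of the points $(a^b,\lambda)\in\mathbb R^m$ contains a line in the direction $(1,0)$. This hull is spanned by at most $m+1$ of the points. Hence there are labels $(a_j,\lambda_j)$ and numbers $c_j$, for $1\le j\le q\le K+1$, with
$$\sum_jc_j=0,\qquad\sum_jc_ja_j^b=1,\qquad\sum_jc_j\lambda_j=0.$$
Let $A_j\subseteq\Omega$ be the set of values of $\sigma^b$ over the $\sigma\in C$ with label $(a_j,\lambda_j)$. Then
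$$|A_j|\ge Q^{-2K-1}|S_b|\ge Q^{-(4K-1)}2^d.$$

By the definition of $V$, the function
$$\varphi_j=W\cdot\bigl(a_j^b+\lambda_j\cdot F^b-T_g^b\bigr)$$
is affine on $\Omega$. It vanishes on $A_j$ by (6.3), and $\sum_jc_j\varphi_j=W$. Taking linear parts, we write $(w_i)_{i\in I}$ as a sum of $q$ vectors, the $j$th of which has constant inner product with the points of $A_j$. Lemma 5.1 yields
$$Q^{-(4K-1)(K+1)}<2^{-0.3d}.$$
Since $(4K-1)(K+1)\le6K^2$, this contradicts (6.1). Thus (6.5) holds.

**Step 5: A smaller frame.** Put $f_b=F^b+\eta^b$ and $h_b=T_g^b-\gamma^b$. For $\sigma\in C$, let $\lambda(\sigma)$ be the second part of the label of $g$. By (6.3) and (6.5),
$$\lambda(\sigma)\cdot f_b(\sigma^b)=h_b(\sigma^b)\qquad\text{for all }b\in J.$$
By (6.5), the vector $\lambda(\sigma)$ determines the whole label. So every level set of $\lambda$ has measure at most $Q^{-K}\le\beta^m$.

Lemma 5.2 now gives a set $J'$ of size $m'$ with $1\le m'<m$, a subspace $L$ of dimension $m'-1$, and sets $S_b'$ with $f_b(S_b')\subseteq L$. Their sizes satisfy
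$$|S_b'|\ge\frac{|S_b|}{KQ}\ge Q^{-2}|S_b|\ge Q^{-2(K-m')}2^d.$$

Choose linear maps $R:\mathbb R^{m-1}\to\mathbb R^{m'-1}$ and $R':\mathbb R^{m'-1}\to\mathbb R^{m-1}$ such that $R'R$ is the identity on $L$. The coordinates of $Rf_b$ belong to $V$, since $V$ contains the constants. For $z\in Z$, $b\in J'$ and $\xi\in S_b'$, equation (6.2) becomes
$$T_z^b(\xi)=\bigl(a_z^b-\lambda_z\cdot\eta^b\bigr)+\bigl(R'^T\lambda_z\bigr)\cdot Rf_b(\xi).$$
This is a frame of order $m'<m$, contrary to the choice of $m$.

Hence (6.1) is false, and $2^{K+5}N\ge2^{d/(20K^2)}$. ■

Binary weights now give the result announced in the introduction.

**THEOREM 6.2 (Recycle Hierarchy)** *For all $r\ge0$ and $n\ge1$, there is an uncapacitated distribution network $G$ with the following properties.*

(i) *It has fewer than $4(r+1)(n+1)$ arcs, every D-node splits its inflow into two equal halves, and deleting $r+1$ arcs makes it acyclic.*

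(ii) *Every equivalent network with recycle number at most $r$ has at least $2^{n/(20(r+1)^2)-r-6}$ arcs. If $r=0$, it has at least $2^{n/4-1}$ arcs.*

(iii) *Some equivalent acyclic network has at most $4(r+1)(n+1)2^n$ arcs.*

*Proof* Let $K=r+1$, $w_0=2^{-n}$, and $w_i=2^{-i}$ for $1\le i\le n$. Then $d=n$. Take the shares $\rho_b=2^{-b}$ for $b<K$, and $\rho_K=2^{-(K-1)}$.

In $G_K(w)$, realize each splitter by a chain of $n$ halving D-nodes, and the division of the supply by a chain of $K-1$ halving D-nodes. Each block then has $4n+2$ arcs, and feeding the blocks takes $2K-1$ more. This proves (i). Part (ii) follows from Theorems 6.1 and 4.1, and part (iii) from Theorem 3.1. ■

For general weights and fixed $K$, Theorems 3.1 and 6.1 place the smallest equivalent of $G_K(w)$ with recycle number less than $K$ between $2^{\Omega(d)}$ and $(2n+1)^{d+O(1)}$ arcs, up to constant factors. In this family, a recycle arc can therefore be saved at quasi-polynomial cost in $n$ exactly when the additive dimension of the ratios is polylogarithmic in $n$.

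## 7 FINAL REMARKS

We have shown that excluding cycles through D-nodes can make an exact model exponentially larger, and that the same is true of any fixed limit on the recycle number.

Capacities do not help if all feasible output vectors are to be preserved. Every flow can be scaled down to fit positive capacities. Hence two capacitated networks with the same feasible outputs are equivalent once their capacities are dropped, and the lower bounds apply to them.

Exactness, on the other hand, is essential. Suppose that $w_0\ge1/2$, which places no restriction on $d$. Replace each block by $q$ copies in series that share their T-nodes, and send the last collector to T-node $0$. At most $2^{-q}$ of the supply reaches the last collectors. The resulting acyclic network has $O(qKn)$ arcs, and its polytope is within Hausdorff distance $2^{1-q}$ of $P(G_K(w))$ in the $\ell_1$ norm.

Two questions remain open:

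(1) Can the factor $(r+1)^2$ be removed from the exponent in Theorem 6.2?

(2) Our networks have $(r+1)(n+1)$ products. Does recycle still give an exponential saving when the number of products is fixed?
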